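# Sharp Coverage Gaps for Conformal Prediction Intervals under Log-Sobolev Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case coverage gap of conformal prediction intervals for time-series whose errors jointly satisfy a logarithmic Sobolev inequality. For identically distributed errors with a bounded density, Xu and Xie (2021) bound the gap of `EnbPI` by $O((\log T/T)^{1/3})$ plus an estimation term, where $T$ is the number of past residuals. We show that this order is attained, logarithm included, even when the regression function is known. If the errors are also stationary, we prove that the worst-case order is exactly $T^{-1/3}$. Our stationary example undercovers simultaneously at all levels in a prescribed compact subinterval of $(0,1)$. A single ergodic process does so by at least a constant times $T^{-1/3}/\log^3T$ for every large $T$. Lastly, suppose that the errors are stationary, the regression function is known, and the density is bounded below near the target quantile. Then smoothing the quantile and randomizing the width at a small scale $r\gtrsim(\log T/T)^{1/3}$ gives a gap of $O(\log T/(Tr^2))$. No mixing condition is used.

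## 1. Introduction

Forecasts of energy supply and demand are often reported with an interval whose half-width is an empirical quantile of recent residuals. `EnbPI` (Xu and Xie, 2021) is a widely used method of this kind. Because the residuals are dependent, its coverage differs from the nominal level, and the size of this gap depends on what is assumed about the errors.

Corollary 3 of Xu and Xie (2021) uses an assumption that is unusual in conformal prediction. It replaces mixing by a logarithmic Sobolev inequality (LSI) and obtains a gap of order $(\log T/T)^{1/3}$. There is good reason to suspect that this is loose. The argument bounds the gap by the uniform error of the empirical distribution function. For independent errors, the same argument gives $(\log T/T)^{1/2}$, while the true gap is $O(1/T)$. Even a lower bound on that uniform error would not settle the matter: exchangeable residuals without ties have gap $O(1/T)$ however poorly their empirical distribution converges.

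**Contribution.** We settle the question for errors with a bounded marginal density and a fixed joint LSI constant.

- The rate $(\log T/T)^{1/3}$ is sharp. The same example defeats every calibration rule that is sufficiently tight on independent data (Theorem 1).
- Stationarity removes the logarithm and nothing more (Theorems 2 and 3). The lower bound comes from a small density wave that travels upward through the residuals. It holds at all levels in a fixed range at once, so randomizing the level does not repair it.
- Randomizing the *width* does help. Under stationarity, a known regression function and a local lower bound on the density, it brings the gap close to $1/T$ (Theorem 4).

*Table 1.* Worst-case gap under a joint LSI with a known regression function. The lower bounds require the product $L\sigma$ in Assumption 1 to exceed an absolute constant.

| Errors | Half-width | Xu and Xie (2021) | This paper |
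|---|---|---|---|
| Identically distributed | Empirical quantile | $O((\log T/T)^{1/3})$ | $\Theta((\log T/T)^{1/3})$ |
| Stationary | Empirical quantile | $O((\log T/T)^{1/3})$ | $\Theta(T^{-1/3})$ |
| Stationary, density locally bounded below | Randomized at scale $r$ | none | $O(\log T/(Tr^2))$ |

**Literature Review.** The upper bound of Xu and Xie rests on a concentration inequality of Bobkov and Götze (2010), from whom we also take the idea of applying functional inequalities to smoothed indicators. Their two introductory examples concern the empirical distribution function, with a density bound or an LSI constant that changes with the sample size.

Most other guarantees for dependent data assume mixing (Chernozhukov et al., 2018; Xu and Xie, 2023; Oliveira et al., 2024). Barber and Pananjady (2026) show that, for stationary $\beta$-mixing data, the coverage loss can be far smaller than empirical-process bounds suggest, and they give a lower bound for that class. Our results show that an LSI allows no comparable gain. Zhai et al. (2026) obtain a gap of $O(T^{-1/3})$ under summable functional dependence of threshold indicators, and $O(T^{-1/2})$ under further bounds on marginal and conditional densities. Our stationary example satisfies those density bounds, so an LSI cannot replace their dependence condition in the second result. We know of no earlier lower bound for the coverage gap under a functional inequality.

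## 2. Problem Setup

Let $Y_t=f(X_t)+\epsilon_t$, and call $S_t=|\epsilon_t|$ the *score*. A predictor produces absolute residuals $\hat\epsilon_1,\dots,\hat\epsilon_{T+1}$, where $T\ge2$. Following Xu and Xie (2021), we study the empirical p-value and its gap,

$$\hat p_{T+1}=\frac1T\sum_{t=1}^T\mathbf 1\{\hat\epsilon_t>\hat\epsilon_{T+1}\},\qquad \Delta_T(\alpha)=\mathbb P(\hat p_{T+1}\le\alpha)-\alpha .$$

Write $q=1-\alpha$, and let $\hat w$ be the $\lceil qT\rceil$-th smallest past residual. Then $\hat p_{T+1}\le\alpha$ exactly when $\hat\epsilon_{T+1}\ge\hat w$. A positive gap therefore means that the interval of half-width $\hat w$ undercovers.

In the *oracle case* the regression algorithm returns $f$, so that $\hat\epsilon_t=S_t$. All our lower bounds concern this case.

A random vector $\mathbf X$ satisfies $\mathrm{LSI}(\sigma^2)$ if

$$\operatorname{Ent}\big(g(\mathbf X)^2\big)\le2\sigma^2\,\mathbb E|\nabla g(\mathbf X)|^2$$

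for all bounded smooth $g$, where $\operatorname{Ent}(Y)=\mathbb EY\log Y-\mathbb EY\log\mathbb EY$. Unless stated otherwise, $c$ and $C$ denote positive absolute constants that may change between lines.

## 3. Two Error Processes

Both examples follow one scheme. Let $\tilde U_t$ be independent and uniform on $[-1,1]$, and put $U_t=|\tilde U_t|$. We specify random increasing bijections $F_t$ of $[0,1]$ with slopes in $[1/2,3/2]$ and $\mathbb EF_t(x)=x$. Each $F_t$ depends only on $(U_s)_{s<t}$ and on auxiliary variables independent of $\tilde U$. We then set

$$S_t=F_t^{-1}(U_t),\qquad \epsilon_t=\operatorname{sign}(\tilde U_t)\,S_t. \tag{1}$$

Thus $\epsilon_t$ is uniform on $[-1,1]$. The cutoff $\chi(u)=\min\{1,(2-u)_+\}$ will switch a perturbation off when too many observations fall where it acts.

### 3.1. A Rare Shift

Fix $\alpha$, let $T$ be large, and put $H=(\log T/T)^{1/3}$. Let $Z$ be standard normal with distribution function $\Phi$, and define $\ell$ by $\Phi(-\ell)=H/16$. Set

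$$\psi(x)=(H-|x-q|)_+,\qquad \vartheta_0(z)=\min\{1,(2z/\ell-1)_+\},\qquad \vartheta=\tfrac12\big(\vartheta_0(Z)-\mathbb E\vartheta_0(Z)\big).$$

For $1\le t\le T$, use (1) with

$$F_t(x)=x+\vartheta\,\chi(R_t/R_*)\,\psi(x),\qquad R_t^2=\sum_{1\le s<t}\psi(U_s)^2,\qquad R_*^2=4\log T.$$

To define the test error, put $a=q-H/4$. Let $\kappa$ be the piecewise linear function through the points

$$(0,a),\qquad\big(\tfrac{1-a}4,1\big),\qquad\big(\tfrac{1-a}2,a\big),\qquad(1,-1),$$

and set $\epsilon_{T+1}=\kappa(\Phi(-Z))$. The slopes of $\kappa$ are $4,-4,-2$, so $\epsilon_{T+1}$ is also uniform on $[-1,1]$.

On the rare event $Z\ge\ell$, the training quantile drops by about $H/3$. The test score then lies in $[q-H/4,q]$, inside the region that has just been uncovered.

### 3.2. A Travelling Wave

Fix $\eta\in(0,1/2)$ and weights $\pi_j\ge0$ with $\sum_{j\ge1}\pi_j\le1$. Scale $j$ has width $h_j=2^{-j}$ and duration $n_j=8^j$. We keep only the scales with $h_j\le\min\{\pi_j,\eta/10\}$.

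For these scales, let $b_j$ be symmetric tent functions of height one on disjoint open subintervals of $[0,1]$ of lengths $\pi_j$. For $t\in\mathbb Z$, take independent variables $W_t$, uniform on $[0,1]$, and independent Gaussian white noises $B_{j,t}$ on the circle $\mathbb R/\mathbb Z$. Suppressing $j$, define the following 1-periodic functions:

$$\begin{aligned}
\xi_t(y)&=\frac1{\sqrt{nh}}\sum_{s=1}^nB_{t-s}\big([\,y-sh/n,\ y-sh/n+h\,]\big),\\
\omega_t(y)&=b(W_t)\Big(1-\frac{\operatorname{dist}(U_t-y,\mathbb Z)}{4h}\Big)_+,\qquad R_t(y)^2=\sum_{s=1}^n\omega_{t-s}(y)^2,\\
\theta_t(y)&=\chi\big(R_t(y)/R_*\big)\sin\xi_t(y),\qquad R_*^2=12nh=12/h^2,\\
D_t(x)&=\frac18\int_{x-h}^{x+h}\theta_t(y)\,dy .
\end{aligned}$$

With the taper $\lambda_j(x)=\min\{1,x/h_j,(1-x)/h_j\}$, use (1) with

$$F_t(x)=x+\sum_jb_j(W_t)\lambda_j(x)D_{j,t}(x).$$

At most one summand is nonzero at each time. Since $|D_t|\le h/4$ and $|D_t'|\le1/4$, the slopes of $F_t$ lie in $[1/2,3/2]$. The symmetry $B\mapsto-B$ gives $\mathbb EF_t(x)=x$.

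The errors are a time-invariant function of i.i.d. innovations, so they are stationary and ergodic. Their signs are independent fair coins, independent of the scores, so the errors are also uncorrelated. Given the past innovations, each score has a density between $1/2$ and $3/2$.

## 4. Theoretical Analysis

### 4.1. Main Results

All proofs are in Section 6.

**Assumption 1** (Log-Sobolev errors). *The scores have a common $L$-Lipschitz distribution function $F$, and $(\epsilon_1,\dots,\epsilon_{T+1})$ satisfies $\mathrm{LSI}(\sigma^2)$.*

**Assumption 2** (Residual accuracy). *Almost surely, $T^{-1}\sum_{t=1}^T(\hat\epsilon_t-S_t)^2\le\delta^2$ and $|\hat\epsilon_{T+1}-S_{T+1}|\le\delta$.*

**Assumption 3** (Stationarity). *The sequence $(\epsilon_t)_{t\in\mathbb Z}$ is strictly stationary, and every finite block satisfies $\mathrm{LSI}(\sigma^2)$.*

**Lemma 1.** *There is an absolute constant $\sigma_0$ such that, with $L=1$ and $\sigma=\sigma_0$, the rare shift satisfies Assumption 1 for all large $T$, and the travelling wave satisfies Assumptions 1 and 3.*

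Put $\beta=(L^2\sigma^2/T)^{1/3}$ and $d=(L\delta)^{2/3}$. The variables $V_t=F(S_t)$ are uniform on $[0,1]$. Let $\tilde F$ be the empirical distribution function of $V_1,\dots,V_T$, and define

$$E_r=\big\{|\tilde F(x)-x|\ge r/4\ \text{ for some }x\in\{q-r/2,\,q+r/2\}\cap[0,1]\big\}.$$

**Lemma 2.** *Suppose Assumptions 1 and 2 hold, $r>0$ and $r\ge8d$. If $|V_{T+1}-q|\ge r$ and exactly one of the events $\{\hat p_{T+1}\le\alpha\}$ and $\{V_{T+1}\ge q\}$ occurs, then $E_r$ occurs.*

A *calibration rule* computes a half-width $\check w$ from $\epsilon_1,\dots,\epsilon_T$ and independent randomness. We call it *tight* if

$$\mathbb P(\check w>w^*+H/100)\le H/100$$

for every i.i.d. sample of symmetric errors on $[-1,1]$ whose score density lies between $1/2$ and $3/2$. Here $w^*$ is the $q$-quantile of the score, and $H=(\log T/T)^{1/3}$.

**Theorem 1** (Identically distributed errors).

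*(a) Under Assumptions 1 and 2, $|\Delta_T(\alpha)|\le C\beta(\log T)^{1/3}+Cd$.*

*(b) Fix $\alpha\in(0,1)$. For all large $T$, under the rare shift, every tight rule satisfies*

$$\mathbb P(S_{T+1}>\check w)\ge\alpha+\frac1{40}\Big(\frac{\log T}T\Big)^{1/3}.$$

*For large $T$ the empirical quantile is tight. Hence $\Delta_T(\alpha)\ge(\log T/T)^{1/3}/40$ in the oracle case.*

Part (a) is the rate of Xu and Xie, and we include its short proof for completeness. Part (b) says that a rule can avoid this loss only by overshooting on some independent data, at a scale far above the sampling error $T^{-1/2}$.

The rare shift sends the test score to the quantile exactly when the calibration is bad. Under stationarity, later scores would have to behave in the same way. The next lemma lets us rule this out.

**Lemma 3.** *Under Assumptions 1 and 3, for each $x\in[0,1]$,*

$$M(x):=\max_{k\le2T}\Big|\sum_{t=1}^k(\mathbf 1\{V_t\le x\}-x)\Big|\qquad\text{satisfies}\qquad\|M(x)\|_2\le CT\beta .$$

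**Theorem 2** (Stationary upper bound). *Under Assumptions 1–3, for every $\alpha\in(0,1)$,*

$$|\Delta_T(\alpha)|\le C(L^2\sigma^2/T)^{1/3}+16(L\delta)^{2/3}.$$

For the travelling wave, the gap reduces to a covariance that does not depend on the level. Let $A_t=\sum_jb_j(W_t)D_{j,t}$ be the perturbation without its taper.

**Lemma 4** (Drift identity). *For the travelling wave in the oracle case, and every $\alpha\in[\eta,1-\eta]$,*

$$\Big|\Delta_T(\alpha)+\frac1T\sum_{k=1}^T\mathbb E[A_k(0)A_0'(0)]\Big|\le C\sqrt{\frac{\log T}T}.$$

**Theorem 3** (Stationary lower bound). *Let $j(T)$ be the least $j$ with $8^j\ge2T$. For the travelling wave in the oracle case, and all $T\ge T_0(\eta)$,*

$$\inf_{\alpha\in[\eta,1-\eta]}\Delta_T(\alpha)\ge c\,\pi_{j(T)}^2\,T^{-1/3}-C\sqrt{\frac{\log T}T}.$$

**Corollary 1.** *Fix $\eta\in(0,1/2)$. Each statement below holds in the oracle case, simultaneously for all $\alpha\in[\eta,1-\eta]$, for an ergodic process satisfying Assumptions 1 and 3 with $L=1$ and $\sigma=\sigma_0$.*

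*(a) For each large $T$, some process has $\Delta_T(\alpha)\ge cT^{-1/3}$.*

*(b) One process has $\Delta_T(\alpha)\ge cT^{-1/3}/\log^3T$ for all large $T$.*

*(c) Given any sequence $a_T\to0$, one process has $\Delta_T(\alpha)\ge a_TT^{-1/3}$ for infinitely many $T$.*

Three consequences are worth noting.

(1) By (c), no fixed rate faster than $T^{-1/3}$ holds over this class, even if the constant may depend on the process.

(2) Drawing the level independently from $[\eta,1-\eta]$, with mean $\alpha$, leaves the lower bounds unchanged.

(3) By the ergodic theorem, a window of length $T$ that slides one step at a time has long-run miss frequency $\alpha+\Delta_T(\alpha)$ almost surely. The loss does not average out over time.

The wave has a very short wavelength, which suggests blurring it. Let $G$ be the smooth distribution function of a variable $\zeta\in[-1,1]$, drawn independently of the data. Define the kernel quantile (Nadaraya, 1964)

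$$\hat F_r(w)=\frac1T\sum_{t=1}^TG\Big(\frac{w-S_t}r\Big),\qquad \hat w_r=\min\{w:\hat F_r(w)\ge q\},$$

and use the half-width $\hat w_r-r\zeta$.

**Theorem 4** (Randomized width). *Suppose Assumptions 1 and 3 hold, and consider the oracle case. Let $F(w^*)=q$, and suppose $F'\ge L_->0$ almost everywhere on $[w^*-2\bar r,w^*+2\bar r]$, where $\bar r\le1$. There is $C_0=C_0(L,L_-,\sigma,G)$ such that, whenever $C_0(\log T/T)^{1/3}\le r\le\bar r$,*

$$\big|\mathbb P(S_{T+1}\le\hat w_r-r\zeta)-(1-\alpha)\big|\le C_0\frac{\log T}{Tr^2}.$$

*The half-width is within $3r$ of $w^*$ with probability at least $1-3T^{-3}$.*

For example, $r=T^{-\gamma}$ with $0<\gamma<1/3$ gives a consistent width and a gap of $O(T^{-1+2\gamma}\log T)$.

### 4.2. Discussions on Assumptions

**Assumption 1.** Corollary 3 of Xu and Xie (2021) writes its LSI in terms of the marginal law and mentions random matrices. The Bobkov–Götze inequality behind its proof needs an LSI for the joint law and no matrix structure, so we adopt that hypothesis. A marginal LSI alone would allow all the errors to be equal. We make no claim about particular matrix ensembles or about the strongly mixing case.

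**Assumption 2.** The condition on the test residual comes from the journal version (Xu and Xie, 2023). Some such condition is needed, since accuracy on the past does not constrain the prediction at time $T+1$.

**Assumption 3.** The proof of Theorem 2 uses the LSI only through the variance bound (2) below. The theorem therefore also holds under a Poincaré inequality.

## 5. Conclusion

Under a joint log-Sobolev inequality, the cube-root guarantee for `EnbPI` reflects a real loss of coverage. Its logarithm is necessary for identically distributed errors and disappears for stationary ones. We have not optimized the constants, and two questions remain open. The first is whether any logarithmic loss is needed in Corollary 1(b). The second is whether the trade-off in Theorem 4 is optimal.

# Appendix

## 6. Additional Derivations

We use the following known facts.

**(F1)** A $\Lambda$-Lipschitz image of an $\mathrm{LSI}(\sigma^2)$ vector satisfies $\mathrm{LSI}(\Lambda^2\sigma^2)$, and the inequality passes to weak limits. It implies the Poincaré inequality $\operatorname{Var}g\le\sigma^2\mathbb E|\nabla g|^2$. It also implies $\|g-\mathbb Eg\|_p\le\sigma\sqrt p\,\||\nabla g|\|_p$ for $p\ge2$ (Aida and Stroock, 1994).

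**(F2)** Let a vector be a function of independent standard normals and Gaussian white noises. If it is $\sigma$-Lipschitz under shifts of these inputs, measured in the Euclidean and $L^2$ norms, then it satisfies $\mathrm{LSI}(\sigma^2)$ (Gross, 1975).

**(F3)** If $(V_1,\dots,V_T)$ has uniform marginals on $[0,1]$ and satisfies $\mathrm{LSI}(K)$, then for $u>0$,

$$\mathbb P\Big(\sup_{x\in[0,1]}|\tilde F(x)-x|\ge u\Big)\le\frac4u\,e^{-cTu^3/K}$$

(Bobkov and Götze, 2010, Theorem 1.2).

By (F1), our $V_t$ satisfy $\mathrm{LSI}(K)$ with $K=L^2\sigma^2=T\beta^3$. For a block of indices $J$ and a Lipschitz function $g$, it follows that

$$\operatorname{Var}\sum_{t\in J}g(V_t)\le K|J|\int_0^1g'(v)^2\,dv. \tag{2}$$

Taking $g(v)=v$ and $|J|=1$ shows that $K\ge1/12$.

### 6.1. Proof of Main Lemmas

**Proof of Lemma 1.** The variables $\tilde U_t$ and $W_t$ are 1-Lipschitz images of standard normals. By (F2), it suffices to bound the Lipschitz constant of the errors as a function of the inputs.

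Move the inputs along a line segment, and let a dot denote the derivative along it, which exists almost everywhere. Since $S_t=0$ whenever $\tilde U_t=0$, the sign in (1) creates no jump, and $|\dot\epsilon_t|=|\dot S_t|$. Since $F_t$ has slope at least $1/2$,

$$|\dot S_t|\le2|\dot U_t|+2|\dot F_t(S_t)|,$$

where $\dot F_t$ is taken with the argument held fixed. It remains to bound $\sum_t\dot F_t(S_t)^2$ by a constant times the squared speed of the inputs.

*Rare shift.* We have $|S_t-U_t|\le\psi(S_t)/2$, so $\psi(S_t)\le2\psi(U_t)$. Also, $R_t$ is 1-Lipschitz in $U$, and $\vartheta$ is $1/\ell$-Lipschitz in $Z$. Hence

$$|\dot F_t(S_t)|\le2\psi(U_t)\,\mathbf 1\{R_t\le2R_*\}\big(|\dot Z|/\ell+\|\dot U\|/R_*\big).$$

Considering the last $t$ with $R_t\le2R_*$ gives

$$\sum_t\psi(U_t)^2\mathbf 1\{R_t\le2R_*\}\le4R_*^2+H^2\le5R_*^2.$$

The normal tail gives $\ell^2\sim\frac23\log T$, so $R_*/\ell\le3$ for large $T$. This proves the required bound. The test error is a 4-Lipschitz function of $Z$.

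*Travelling wave.* Each error involves at most one scale, so the processes built from finitely many scales converge almost surely to the full process. By (F1), we may assume there are finitely many scales.

A nonnegative Lipschitz function has derivative zero almost everywhere on its zero set. Thus $\dot F_t=0$ at times when every $b_j(W_t)$ vanishes. Now fix a scale and a time with $b(W_t)>0$. Since $|b'|\le2/\pi_j\le2/h$,

$$|\dot F_t(S_t)|\le\tfrac12|\dot W_t|+b(W_t)|\dot D_t(S_t)|.$$

We have $|S_t-U_t|\le h/4$, so $\omega_t(y)\ge b(W_t)/2$ for $|y-S_t|\le h$. By Cauchy–Schwarz,

$$b(W_t)^2\dot D_t(S_t)^2\le\frac h8\int_0^1\omega_t(y)^2\,\dot\theta_t(y)^2\,dy. \tag{3}$$

Applying Cauchy–Schwarz to $\dot\xi_t$ and $\dot R_t$ gives

$$\dot\theta_t(y)^2\le2\cdot\mathbf 1\{R_t(y)\le2R_*\}\sum_{i=t-n}^{t-1}a_i(y),\qquad a_i(y)=\int_{y-h}^{y+h}\dot B_i^2+\frac{\dot\omega_i(y)^2}{R_*^2}. \tag{4}$$

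Here $|\dot\omega_i|\le(2/h)(|\dot U_i|+|\dot W_i|)$. Moreover, $\dot\omega_i$ is supported on an arc of length $8h$, and it vanishes if $b(W_i)=0$. Therefore

$$\int_0^1a_i\le6h\,e_i,\qquad e_i=\|\dot B_i\|_{L^2}^2+\mathbf 1\{b(W_i)>0\}(\dot U_i^2+\dot W_i^2).$$

For fixed $i$ and $y$, considering the last nonzero indicator gives

$$\sum_{t=i+1}^{i+n}\omega_t(y)^2\,\mathbf 1\{R_t(y)\le2R_*\}\le4R_*^2+1\le5R_*^2.$$

Insert (4) into (3), sum over $t$, and exchange the sums. This yields

$$\sum_tb(W_t)^2\dot D_t(S_t)^2\le\frac h4\cdot5R_*^2\cdot6h\sum_ie_i=90\sum_ie_i .$$

Different scales use different white noises, and the $b_j$ are positive on disjoint sets. The sum of the $e_i$ over all times and scales is thus at most the squared speed of the inputs. ∎

**Proof of Lemma 2.** We may assume $r\le1$, so that $d\le1$. Put $\hat V_t=F(\hat\epsilon_t)$. Then $|\hat V_{T+1}-V_{T+1}|\le d$. By Markov's inequality, $|\hat V_t-V_t|\le d$ for all but at most $dT$ past indices.

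Suppose $\hat p_{T+1}\le\alpha$ and $V_{T+1}\le q-r$. At least $qT$ past indices have $\hat V_t\le\hat V_{T+1}$. All but $dT$ of them have $V_t\le q-r+2d\le q-r/2$. Hence $\tilde F(q-r/2)\ge q-r/8$.

Suppose instead that $\hat p_{T+1}>\alpha$ and $V_{T+1}\ge q+r$. More than $\alpha T$ past indices have $\hat V_t\ge\hat V_{T+1}$. All but $dT$ of them have $V_t\ge q+r-2d>q+r/2$. Hence $\tilde F(q+r/2)\le q+r/8$.

In both cases $E_r$ occurs. ∎

**Proof of Lemma 3.** For a function $g$, write

$$\Sigma_k(g)=\sum_{t=1}^k\big(g(V_t)-\mathbb Eg(V_t)\big),\qquad M[g]=\max_{k\le2T}|\Sigma_k(g)|.$$

Fix a real number $z$ and put $\rho_i=2^i\beta$. Let $g_i^z$ equal one up to $z$, equal zero from $z+\rho_i$ onward, and be linear in between. The difference $\tau_i=g^z_{i+1}-g^z_i$ is nonnegative, with $\int\tau_i\le\rho_i$ and $\int\tau_i'^2\le1/\rho_i$. Since $g_i^z\to1$ uniformly on $[0,1]$,

$$M[g_0^z]\le\sum_{i\ge0}M[\tau_i].$$

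We apply the Rademacher–Menshov dyadic argument to $\tau_i$, but only down to a grid that depends on $i$. Let $k_l=\lfloor2Tl/4^i\rfloor$ for $0\le l\le4^i$. Each interval $\{1,\dots,k_l\}$ is a union of at most one block from each of $2i+1$ nested dyadic partitions. By (2), the variances of the block sums in any one partition add up to at most $2TK/\rho_i$. Therefore

$$\Big\|\max_l|\Sigma_{k_l}(\tau_i)|\Big\|_2\le(2i+1)\sqrt{2TK/\rho_i}.$$

An integer strictly between consecutive grid points is within $2T/4^i$ of both. The uncentered sums are nondecreasing because $\tau_i\ge0$. Passing from the grid to all $k$ thus costs at most $2T\rho_i/4^i$, and

$$\|M[\tau_i]\|_2\le T\beta\big(\sqrt2\,(2i+1)2^{-i/2}+2^{1-i}\big).$$

Summing over $i$ gives $\|M[g_0^z]\|_2\le CT\beta$.

Finally, $g_0^{x-\beta}\le\mathbf 1_{(-\infty,x]}\le g_0^x$, and both outer functions have means within $\beta$ of $x$. Hence $M(x)\le M[g_0^{x-\beta}]+M[g_0^x]+2T\beta$. ∎

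**Proof of Lemma 4.** Let $\bar F$ and $\bar A$ be the averages of $F_t$ and $A_t$ over $1\le t\le T$. For real $u$, let $w(u)$ be the unique solution of $w+\bar A(w)=u$. Since $|\bar A|\le\eta/40$, every taper equals one at $w(q)$. In particular, $\bar F(w(q))=q$.

Here $V_t=S_t$, and for each $x$ the variables $\mathbf 1\{S_t\le x\}-F_t(x)$ are bounded martingale differences. Azuma's inequality on the grid $\{i/T\}$, followed by monotonicity, gives

$$\mathbb E\|\tilde F-\bar F\|_\infty\le C\sqrt{\log T/T}.$$

The slope of $\bar F$ is at least $1/2$, so $|\hat w-w(q)|\le2\|\tilde F-\bar F\|_\infty$. The coverage probability is $\mathbb EF_{T+1}(\hat w)$, and $F_{T+1}$ is $3/2$-Lipschitz. Therefore

$$-\Delta_T(\alpha)=\mathbb E\big[(A_{T+1}-\bar A)(w(q))\big]+O\big(\sqrt{\log T/T}\big).$$

Rotating all the $U_t$ and all the white noises around the circle shows that $(A_t(\cdot+a))_t$ has the same law as $(A_t)_t$. This shift replaces $w(u)$ by $w(u+a)-a$. Hence $\mathbb E[(A_{T+1}-\bar A)(w(u))]$ does not depend on $u$.

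Average over $u\in[0,1]$ and substitute $u=x+\bar A(x)$. By periodicity, the common value is

$$\mathbb E\int_0^1(A_{T+1}-\bar A)(1+\bar A')\,dx=\mathbb E\int_0^1A_{T+1}\bar A'\,dx,$$

because $\mathbb EA_t(x)=0$ and $\int_0^1\bar A\bar A'=0$. Stationarity in $t$ and $x$ turns the right side into $T^{-1}\sum_{k=1}^T\mathbb E[A_k(0)A_0'(0)]$. ∎

### 6.2. Proof of Theorems

**Proof of Theorem 1.** (a) Since $\mathbb P(V_{T+1}\ge q)=\alpha$, Lemma 2 gives $|\Delta_T(\alpha)|\le2r+\mathbb P(E_r)$. Take $r=8d+C\beta(\log T)^{1/3}$ with $C$ large. Then $r\ge T^{-1/3}$, because $K\ge1/12$. By (F3), $\mathbb P(E_r)\le16/(rT^2)\le16r$.

(b) Form comparison training errors by replacing every cutoff with one. They agree with the actual training errors unless more than $4TH$ of the $U_t$ lie in $[q-H,q+H]$. By Chernoff's bound, this has probability at most $e^{-2TH/3}$.

Given $Z$, the comparison errors are i.i.d. and symmetric. Their scores have distribution function $x+\vartheta\psi(x)$, whose $q$-quantile is

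$$w_Z=q-\frac{\vartheta H}{1+|\vartheta|}.$$

We have $\mathbb E\vartheta_0(Z)\le\Phi(-\ell/2)\to0$. Thus $w_Z\le q+o(H)$ uniformly in $Z$, and $w_Z=q-H/3+o(H)$ on $\{Z\ge\ell\}$.

For large $T$, the event $\{S_{T+1}>w_Z+H/100\}$ therefore contains both $\{Z\ge\ell\}$ and $\{S_{T+1}>q+H/50\}$. These two events are disjoint, with probabilities $H/16$ and $\alpha-H/50$. Applying tightness conditionally on $Z$ gives

$$\mathbb P(S_{T+1}>\check w)\ge\alpha+\frac H{16}-\frac H{50}-\frac H{100}-e^{-2TH/3}\ge\alpha+\frac H{40}.$$

On the i.i.d. samples in the definition of tightness, Hoeffding's inequality gives

$$\mathbb P(\hat w>w^*+H/100)\le e^{-2T(H/200)^2}=o(H).$$

So the empirical quantile is tight for large $T$. ∎

**Proof of Theorem 2.** Put $r_i=2^i(\beta+8d)$. By Lemma 2,

$$|\Delta_T(\alpha)|\le2r_0+\sum_{i\ge0}\mathbb P\big(|V_{T+1}-q|\le2r_i,\ E_{r_i}\big). \tag{5}$$

Fix $r\ge\beta$. Let $\mathcal B$ be the event that $M(x)\ge Tr/8$ at one of the at most two points defining $E_r$. Lemma 3 gives $\mathbb P(\mathcal B)\le C\beta^2/r^2$. For each $0\le s<T$, the event $E_r$ shifted forward by $s$ steps is contained in $\mathcal B$, since a window sum is a difference of two partial sums.

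Let $\tau(v)=\min\{1,(3-|v-q|/r)_+\}$ and $\bar\tau=T^{-1}\sum_{t=T+1}^{2T}\tau(V_t)$. Then $\mathbb E\bar\tau\le6r$, and (2) gives $\operatorname{Var}\bar\tau\le2\beta^3/r\le2\beta^2$. By stationarity, we may average over the $T$ shifts:

$$\mathbb P\big(|V_{T+1}-q|\le2r,\ E_r\big)\le\mathbb E[\bar\tau\mathbf 1_{\mathcal B}]\le6r\,\mathbb P(\mathcal B)+\sqrt{2\beta^2\,\mathbb P(\mathcal B)}\le\frac{C\beta^2}r.$$

The series in (5) is therefore at most $C\beta$. ∎

**Proof of Theorem 3.** We evaluate the covariance in Lemma 4. Terms involving two different scales vanish, as is seen by negating the white noises of one of them.

Fix a scale and a lag $k\ge1$, and put

$$\gamma_k(z)=\mathbb E\big[b(W_k)\theta_k(z)\,b(W_0)\theta_0(0)\big].$$

Since $D_0'(0)=(\theta_0(h)-\theta_0(-h))/8$, the contribution of this scale to $-\mathbb E[A_k(0)A_0'(0)]$ is

$$\frac1{64}\int_0^{2h}\big(\gamma_k(z)-\gamma_k(-z)\big)\,dz. \tag{6}$$

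For $|z|\le2h$, the standard normals $\xi_k(z)$ and $\xi_0(0)$ have correlation

$$\rho_k(z)=(1-k/n)_+\big(1-|z/h-k/n|\big)_+ .$$

They are independent of $(U,W)$. Hence $\gamma_k(z)=e^{-1}m_k(z)\sinh\rho_k(z)$, where

$$m_k(z)=\mathbb E\big[b(W_k)\,b(W_0)\,\chi(R_k(z)/R_*)\,\chi(R_0(0)/R_*)\big].$$

The reflection $U_t\mapsto1-U_t$ shows that $m_k$ is even. Given $W$, each $R_t(y)^2$ has mean at most $8nh/3<R_*^2/4$. By Markov's inequality, both cutoffs equal one with conditional probability at least $1/2$. Since $\mathbb Eb_j(W_0)=\pi_j/2$, we get $m_k(z)\ge\pi_j^2/8$.

For $z\ge0$ we have $\rho_k(z)\ge\rho_k(-z)$. Thus (6) is nonnegative at every scale and every lag. If $u=k/n\le1/2$, then

$$\int_0^{2h}\big(\rho_k(z)-\rho_k(-z)\big)\,dz=h(1-u)(2u-u^2)\ge\tfrac34hu.$$

Because $\sinh'\ge1$, (6) is then at least $c\pi_j^2hk/n$.

Now take $j=j(T)$, so that $n/16<T\le n/2$ and $h>(16T)^{-1/3}$. For $T\ge T_0(\eta)$ we have $h\le\eta/10$. If $\pi_j\ge h$, this scale was kept, and averaging over $k\le T$ gives at least $c\pi_j^2T^{-1/3}$. Lemma 4 then proves the claim. If $\pi_j<h$, then $\pi_j^2T^{-1/3}\le1/T$. In that case the claim follows from Lemma 4 and the nonnegativity of (6), after enlarging $C$. ∎

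**Proof of Corollary 1.** Apply Lemma 1 and Theorem 3. For (a), put all the weight on $j(T)$. For (b), take $\pi_j=j^{-3/2}/3$. For (c), choose $T_i\ge T_0(\eta)$ with distinct values $j(T_i)$ such that

$$a_{T_i}+CT_i^{-1/6}\sqrt{\log T_i}\le c4^{-i}.$$

Set $\pi_{j(T_i)}=2^{-i}$ for $i\ge1$, and set the other weights to zero. ∎

**Proof of Theorem 4.** In this proof, constants may depend on $L,L_-,\sigma$ and $G$.

Let $F_r(w)=\mathbb E\hat F_r(w)=\mathbb EF(w-r\zeta)$. There is $w_r$ within $r$ of $w^*$ with $F_r(w_r)=q$, and $m=F_r'(w_r)$ lies in $[L_-,L]$. Put

$$g(s)=G\Big(\frac{w_r-s}r\Big),\qquad\phi(s)=\frac1rG'\Big(\frac{w_r-s}r\Big),\qquad u=\sqrt{\frac{\log T}{Tr}},$$

and let $Z_0=\hat F_r(w_r)-q$ and $Z_1=\hat F_r'(w_r)-m$. These are the centered sample means of $g$ and $\phi$. We take $C_0\ge1$, and note that $u/r\le C_0^{-3/2}$.

*Concentration.* Define

$$Q^2=\sum_{t=1}^T\min\{1,(3-|S_t-w_r|/r)_+\}^2 .$$

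This bounds the number of scores within $2r$ of $w_r$. The function $Q$ is $1/r$-Lipschitz, and $\mathbb EQ^2\le6LrT$. With $p=3\log T$, (F1) gives

$$\|Q\|_p\le\sqrt{6LrT}+\sigma\sqrt p/r\le C\sqrt{rT}.$$

The gradients of $Z_0$ and $rZ_1$ have norms at most $CQ/(rT)$. A second use of (F1) bounds the $L^p$ norms of $Z_0$ and $rZ_1$ by $Cu$. By Markov's inequality, there is an event $\mathcal G$ of probability at least $1-3T^{-3}$ on which

$$Q^2\le CrT,\qquad|Z_0|\le Cu,\qquad|Z_1|\le Cu/r .$$

*Linearization.* On $\mathcal G$, we have $|\hat F_r''|\le C/r$ within distance $r$ of $w_r$. For $|v|\le r$, Taylor's theorem gives

$$|\hat F_r(w_r+v)-q-Z_0-mv|\le C(u|v|+v^2)/r .$$

Take $v=\pm C_1u$, choosing first $C_1$ and then $C_0$ large. Then $\hat F_r(w_r+v)-q$ has the sign of $v$. By monotonicity, $|\hat w_r-w_r|\le C_1u\le r$, which proves the claim about the width. Taking $v=\hat w_r-w_r$ now gives

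$$|\hat w_r-w_r+Z_0/m|\le Cu^2/r .$$

Write $S=S_{T+1}$. On $\mathcal G$, another Taylor expansion gives

$$\Big|G\Big(\frac{\hat w_r-S}r\Big)-g(S)+\frac{\phi(S)Z_0}m\Big|\le\frac{Cu^2}{r^2}\,\mathbf 1\{|S-w_r|\le2r\}.$$

The indicator has mean at most $4Lr$. Off $\mathcal G$, the left side is at most $C/r$. Taking expectations,

$$\mathbb P(S_{T+1}\le\hat w_r-r\zeta)=q-\frac1{mT}\sum_{k=1}^Tc_k+O\Big(\frac{\log T}{Tr^2}\Big),\qquad c_k=\operatorname{Cov}\big(\phi(S_k),g(S_0)\big). \tag{7}$$

*The covariance sum.* For finitely supported real sequences $(x_s)$ and $(y_t)$, Cauchy–Schwarz and the Poincaré inequality give

$$\Big|\sum_{s,t}x_sy_t\,c_{s-t}\Big|\le\sigma^2\|\phi'(S_0)\|_2\|g'(S_0)\|_2\,\|x\|\|y\|\le Cr^{-2}\|x\|\|y\| .$$

Convolution with $(c_k)_{k\in\mathbb Z}$ thus has norm at most $Cr^{-2}$ on $\ell^2(\mathbb Z)$. Equivalently, the $c_k$ are the Fourier coefficients of a function bounded by $Cr^{-2}$. The $L^1$ bound for the Dirichlet kernel yields

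$$\Big|\sum_{k=1}^Tc_k\Big|\le Cr^{-2}\int_{-\pi}^{\pi}\Big|\sum_{k=1}^Te^{ik\lambda}\Big|\,d\lambda\le Cr^{-2}\log T .$$

Substituting this into (7) completes the proof. ∎
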